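# A matrix multiplication lower bound for exact invariant rules in semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-algebraic properties of a fixed number of real symmetric $n\times n$ matrices which are invariant under a common orthogonal change of basis. They are to be decided exactly by algebraic computation trees, possibly randomized. We prove that such a property either depends, outside a null set, only on the traces and the pairwise inner products of the matrices, or needs $\Omega(n^\omega)-O(n^2)$ operations, where $\omega$ is the exponent of matrix multiplication. For properties invariant under congruence, such as those of the feasible set of a semi-definite program, the first alternative reduces to being almost always true or almost always false. As an application, if $2\le a<\omega$ and $n$ is large, the explicit step-size of Crouzeix and Merikhi certifies, almost everywhere, the best decrease among the invariant semi-algebraic rules of cost $O(n^a)$.

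**Keywords.** Semi-definite programming, step-size, matrix invariants, algebraic complexity.

**Mathematics Subject Classification.** 90C22, 90C51, 68Q17, 15A72.

## 1. Introduction

We ask what can be computed, in less time than a product of two matrices, about the problem

$$\inf_y\Big[\,b^Ty\ :\ B(y)=\sum_i y_iA_i-C\in K\,\Big],\tag{D}$$

where $K$ is the cone of positive semi-definite matrices of order $n$.

The question comes from the logarithmic barrier method of Crouzeix and Merikhi [11]. Let $B(y)=LL^T$ be positive definite, let $d$ be the Newton direction, and set $E=L^{-1}(\sum d_iA_i)L^{-T}$. The variation of the scaled barrier function along $d$ is

$$\theta(t)=t\,[\operatorname{tr}E-\operatorname{tr}E^2]-\ln\det(I+tE).\tag{1}$$

To avoid the determinant and the eigenvalues, these authors use only $\operatorname{tr}E$ and $\operatorname{tr}E^2$, which cost $O(n^2)$ operations. Starting from the eigenvalue bounds of Wolkowicz and Styan [17], they obtain an explicit majorant of $\theta$ and minimize it. Could some third quantity, equally inexpensive, give a better step?

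Since $L$ can be replaced by $LQ$ with $Q$ orthogonal, it is natural to ask that a rule give the same result for $E$ and $Q^TEQ$. A search in several directions leads in the same way to functions of $m$ symmetric matrices which are invariant under a common orthogonal change of basis. Such functions are plentiful. The polynomial ones are generated by the traces of all products of the matrices [15], and for $m\ge2$ they are not determined by the eigenvalues of the matrices.

We determine which of them can be cheaper than matrix multiplication. We work in exact real arithmetic, with the four operations, comparisons and random numbers. A property is called *cheap* when it is decided at a cost below an explicit threshold, which is at least

$$\frac1{18}\Big\lfloor\frac{n}{60m^3}\Big\rfloor^{\omega}-\frac{m^2n^2}{3}.$$

For $n\ge120m^3$ and semi-algebraic properties, we prove the following results.

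- A cheap invariant property of $(A_1,\dots,A_m)$ depends, outside a null set, only on the numbers $\operatorname{tr}A_i$ and $\operatorname{tr}A_iA_j$ (Theorem 2).
- A cheap property invariant under all congruences $A_i\mapsto PA_iP^T$ holds almost everywhere or almost nowhere (Theorem 3). This covers every semi-algebraic property of the feasible set of (D), when the number of variables is small compared with $n^{1/3}$.
- A cheap invariant rule which always preserves feasibility keeps the scaled iterate, for almost all inputs, in the second-order cone given by the Wolkowicz–Styan bound. For almost all inputs, it certifies no larger decrease than the strategy $S_0$ of [11] (Theorem 4).

It is now known that $2\le\omega\le9/4$ [14]. If $\omega=2$, our bounds separate no exponents. The unconditional reading is that, for fixed $m$, an algorithm of cost $O(n^a)$, $a\ge2$, which violates one of these conclusions for infinitely many $n$ proves that $\omega\le a$.

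Lower bounds of this kind are known for particular problems. Baur and Strassen [4] treat the determinant and the trace of a triple product, and further problems of linear algebra are treated in [9, 10]. Andrews [2], using his work with Forbes [3], treats all non-zero polynomials vanishing on matrices of small rank, hence all multiples of the determinant. Musco et al. [13] reduce triangle detection to the accurate evaluation of a large class of spectral sums. Lower bounds for algorithms restricted to matrix-vector products are given in [12]. To our knowledge, no classification of all invariant properties was available, even for $m=1$.

The proof studies the boundary of the set where the property holds. A third derivative along two suitably chosen rotations contains a matrix product, unless the normal to the boundary is a combination of the data up to terms of small rank. If these terms are not zero, a large determinant appears in the equation of the boundary, and the result of [2, 3] applies.

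Section 2 describes the model and recalls the results that we use. Section 3 gives two bounds on third derivatives. Section 4, the main part of the proof, deals with invariant hypersurfaces. The classification is obtained in Section 5 and applied to step-sizes in Section 6. Section 7 states the limits of the results.

## 2. A brief background in algebraic complexity

Let $\mathcal S$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}XY$. Let $\mathcal V=\mathcal S^m$, with the product inner product, and let $N=\dim\mathcal V$. These inner products are extended bilinearly to complex symmetric matrices. For $A=(A_1,\dots,A_m)$ we always set $A_0=I$. A symmetric matrix $X$ is *supported* on a real subspace with orthogonal projector $P$ when $X=PXP$.

We denote by $p=(p_\nu)$ the list of the functions

$$\operatorname{tr}A_i\quad(1\le i\le m),\qquad\langle A_i,A_j\rangle\quad(1\le i\le j\le m).$$

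The space $\mathcal N(A)$ spanned by the gradients $\nabla p_\nu(A)$ consists of the tuples $\big(\sum_{j=0}^mc_{ij}A_j\big)_i$ with $c_{ij}=c_{ji}$ for $i,j\ge1$. A set or a function is *invariant* when it is unchanged by $A\mapsto(QA_iQ^T)_i$ for all $Q\in SO(n)$.

An *algorithm* is a finite algebraic computation tree [9]. Each node performs one of the operations $+,-,\times,/$ on inputs, real constants and earlier results, or branches on a sign. No division by zero occurs. The cost $T$ is the depth of the tree. The tree may have additional real inputs $\zeta$, drawn from a fixed Borel distribution. It *decides* a set $S$ on a set $O$ when, for every $A\in O$, it answers the question "$A\in S$?" correctly with probability at least $2/3$. Unless otherwise stated, $O=\mathcal V$.

The border rank of a complex trilinear form is the least $r$ such that the form is a limit of sums of $r$ products $\ell(x)\ell'(y)\ell''(z)$ of linear forms. It is subadditive. An upper bound on it is preserved by limits and by linear substitutions in each argument. We write $\operatorname{br}(q)$ for the border rank of $\operatorname{tr}(xyz)$, where $x,y,z$ are $q\times q$ matrices. The following facts are known.

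**(a)** $\operatorname{br}(q)\ge q^\omega$ [5, 9].

**(b)** Let $f$ be a non-zero complex polynomial in the entries of a square matrix $Z$, vanishing on all matrices of rank less than $r$. There exist an integer $a$ and linear maps $\ell_\varepsilon$ such that, as $\varepsilon\to0$, the polynomial $\varepsilon^{-a}f(\ell_\varepsilon(Z))$ tends to a non-zero constant times a product of leading principal minors of $Z$, one of which has order at least $r$ [3, Prop. 3.5].

**(c)** Let $h$ be an irreducible real polynomial. If a real polynomial vanishes on a subset of positive surface measure of the real hypersurface $\{h=0,\ \nabla h\ne0\}$, then it is divisible by $h$ [6].

We also use the standard facts on the dimension of semi-algebraic sets and their fibres, and the analyticity of a semi-algebraic map on a dense open set [6].

From now on,

$$q=\Big\lfloor\frac n{60m^3}\Big\rfloor\ge2.$$

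A semi-algebraic set is *cheap* (on $O$) when it is decided (on $O$) at a cost $T$ such that

$$18\,T+6m^2n^2<\operatorname{br}(q).\tag{2}$$

A real semi-algebraic function $s$ is *cheap* when all the sets $\{s>c\}$, $c\in\mathbb R$, are cheap. We ask only for comparisons with thresholds in order to include functions which are not rational, such as an eigenvalue or the step-sizes of [11]. By (a), if $m=n^{o(1)}$ and $2\le a<\omega$, a cost $O(n^a)$ satisfies (2) for $n$ large.

## 3. Some useful bounds on third derivatives

For a polynomial $g$, let $\kappa(g)$ be the largest border rank of the trilinear form $D^3g(a)$ over all complex points $a$. An upper bound on $\kappa$ is preserved by affine substitutions, by multiplication by a constant, and by limits of polynomials of bounded degree.

We say that $g$ is *computed with $\mu$ multiplications* when it is obtained from the variables and constants by linear combinations and $\mu$ products. The first bound is a form of the argument of Baur and Strassen [4].

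**Proposition 1.** *If $g$ is computed with $\mu$ multiplications, then $\kappa(g)\le6\mu$.*

*Proof.* Expand all the intermediate results at a point $a$. Let $\ell_j,\ell_j'$ be the linear parts of the two factors of the $j$-th product. By induction, every result is congruent to its affine part modulo the ideal generated by the quadratic forms $\ell_j\ell_j'$. Hence the cubic part of $g$ is $\sum_{j\le\mu}\ell_j\ell'_j\ell''_j$ for some linear forms $\ell_j''$. Each term contributes six products to $D^3g(a)$. $\square$

The second bound adapts the theorem of Andrews [2] to tuples of symmetric matrices.

**Proposition 2.** *Let $f$ be a non-zero complex polynomial in $m$ symmetric matrices of any common order. If $f$ vanishes at every real tuple whose matrices have rank at most $6q$, then $\kappa(f)\ge\operatorname{br}(q)$.*

*Proof.* Take the least $i$ such that $f$ vanishes at all real tuples $Y$ in which $Y_1,\dots,Y_i$ have rank at most $6q$. Then $i\ge1$. Choose a real tuple where $f\ne0$ and where $Y_1,\dots,Y_{i-1}$ have rank at most $6q$. Fix all its matrices except $Y_i$, and put $Y_i=Z+Z^T$. We obtain a non-zero polynomial in $Z$ which vanishes on the real matrices of rank at most $3q$, hence also on the complex ones.

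By (b), $\kappa(f)\ge\kappa(\Delta)$, where $\Delta$ is a product of leading principal minors, one of which has order at least $3q$. Take for $Z$ the direct sum of an identity matrix and of

$$\begin{pmatrix}I&x&0\\0&I&y\\z&0&I\end{pmatrix},$$

placed on the first $3q$ coordinates. The leading minor of order $\sigma$ equals

$$1+\sum_{k\le\min(q,\,\sigma-2q)}\ \sum_{i,j}x_{ij}y_{jk}z_{ki}+\text{terms of degree at least }6.$$

The cubic part of $\Delta$ is therefore $\sum w_kx_{ij}y_{jk}z_{ki}$ with all $w_k\ge1$. Rescaling $z$ gives $\operatorname{tr}(xyz)$. $\square$

## 4. Invariant hypersurfaces: theoretical aspects

We call $A\in\mathcal V$ *regular* when every non-trivial real combination of $A_0,\dots,A_m$ has rank larger than $n/2$. The symmetric matrices of rank at most $n/2$ have codimension at least $n^2/8$, and the coefficients of the combination range over a projective space of dimension $m$. The tuples which are not regular thus have codimension at least $n^2/8-m\ge2$.

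This section is devoted to the following result.

**Theorem 1.** *Let $h$ be an irreducible invariant real polynomial on $\mathcal V$, and let $\Gamma$ be a non-empty semi-algebraic open subset of $\{h=0,\ \nabla h\neq0\}$. Assume that a non-zero real multiple $g$ of $h$ is computed with $\mu$ multiplications, where*

$$6\mu+6m^2n^2<\operatorname{br}(q).\tag{3}$$

*Then $\Gamma$ has a non-empty semi-algebraic open subset whose points $A$ are regular and satisfy $\nabla h(A)\in\mathcal N(A)$.*

No assumption is made on the degree of $h$ or on the other factors of $g$. Write $g=h^eu$, where $e\ge1$ and $h$ does not divide $u$. By (c), we can shrink $\Gamma$ so that its points are regular and $u$ does not vanish on it.

For a skew-symmetric matrix $\xi$, set $\xi\cdot A=([\xi,A_i])_i$, where the bracket denotes the commutator. Every invariant polynomial $\varphi$ satisfies, at all real or complex tuples,

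$$D\varphi(A)(\xi\cdot A)=0\ \text{ for all }\xi,\qquad\text{that is,}\qquad\sum_{i=1}^m[A_i,\nabla_i\varphi(A)]=0.\tag{4}$$

### 4.1. The gradient is a combination of the data up to a small rank

**Lemma 1.** *For $A\in\Gamma$ and $1\le i\le m$, there is a unique decomposition*

$$\nabla_ih(A)=\sum_{j=0}^mc_{ij}A_j+R_i,\qquad\operatorname{rank}R_i\le12mq.\tag{5}$$

*Proof.* Set $G=\nabla_ih(A)$. Take a family of pairs of real vectors $(v_a,w_a)$, $a=1,\dots,r$, with $r$ as large as possible, such that

$$v_a^TA_jw_b=0\quad(0\le j\le m),\qquad v_a^TGw_b=\delta_{ab}\qquad\text{for all }a,b.\tag{6}$$

The $v_a$ are linearly independent, the $w_b$ are linearly independent, and the two families are mutually orthogonal.

(i) *We show that $r<2q$.* Assume the contrary. Let $\mathbf v$ and $\mathbf v'$ be the matrices with columns $v_1,\dots,v_q$ and $v_{q+1},\dots,v_{2q}$. Define $\mathbf w,\mathbf w'$ likewise. For $q\times q$ matrices $x,y,z$, set

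$$\xi=\mathbf v\,x\,\mathbf v'^T-\mathbf v'x^T\mathbf v^T,\qquad\eta=\mathbf w'z\,\mathbf w^T-\mathbf w\,z^T\mathbf w'^T.$$

The $4q$ vectors being independent, there is a symmetric matrix $Z$, linear in $y$, with

$$\mathbf v'^TZ\mathbf w'=y,\qquad\mathbf v^TZ\mathbf w=\mathbf v^TZ\mathbf w'=\mathbf v'^TZ\mathbf w=0.$$

Thus $\xi Z\eta=\mathbf v\,xyz\,\mathbf w^T$. Let $V$ be the tuple with $Z$ in position $i$ and $0$ elsewhere. By (6), $\xi A_j\eta=\eta A_j\xi=0$ for $0\le j\le m$. In particular $\xi\eta=\eta\xi=0$ and $\xi\cdot(\eta\cdot A)=0$.

Differentiating (4) once and twice gives, for arbitrary directions $V_1,V_2$ and any skew-symmetric $\xi$,

$$D^2h(V_1,\xi\cdot A)=-Dh(\xi\cdot V_1),$$

$$D^3h(\xi\cdot A,V_1,V_2)=-D^2h(V_1,\xi\cdot V_2)-D^2h(\xi\cdot V_1,V_2).$$

Use the second identity with $V_1=V$, $V_2=\eta\cdot A$, and then the first one with $\eta$ in place of $\xi$. We obtain

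$$D^3h(A)(\xi\cdot A,\,V,\,\eta\cdot A)=\langle G,[\eta,[\xi,Z]]\rangle=-2\operatorname{tr}(G\xi Z\eta)=-2\operatorname{tr}(xyz).\tag{7}$$

We now bound the border rank of (7). All third derivatives are restricted to the three fixed families of directions in (7), each parametrized by a space of dimension $q^2$. A linear form in one argument times a bilinear form in the other two then has rank at most $q^2$.

To remove the multiplicity $e$, we pass through neighbouring level sets, in the spirit of [8]. The function $\Phi=h|u|^{1/e}$ is analytic near $A$. Where $h\ne0$, it is locally a smooth function of $g$. There, the chain rule writes $D^3\Phi$ as a multiple of $D^3g$ plus three products of the above type, one of which absorbs the term in $(Dg)^{\otimes3}$. By Proposition 1, its border rank is at most $6\mu+3q^2$. By continuity this also holds at $A$.

Since $h(A)=0$, the product rule writes $D^3\Phi(A)$ as $|u(A)|^{1/e}D^3h(A)$ plus six such products. Hence $\operatorname{br}(q)\le6\mu+9q^2$, which contradicts (3).

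(ii) *We deduce the decomposition.* Let $P_1$ be the orthogonal complement of all the vectors $A_jw_b$ and $Gw_b$. Let $P_2$ be that of all the vectors $A_jv_a$ and $Gv_a$. Both have codimension at most $(m+2)r$. By maximality of $r$, if $v\in P_1$, $w\in P_2$ and $v^TA_jw=0$ for all $j$, then $v^TGw=0$. Therefore, for every $w\in P_2$, the map

$$\Psi(w):\mathbb R^{m+2}\to P_1^*,\qquad(c,c_0,\dots,c_m)\mapsto\Big(cG+\sum_jc_jA_j\Big)w$$

has a non-trivial kernel.

We use a standard argument on locally dependent operators [7]. Choose $w^0$ such that $\Psi(w^0)$ has maximal rank. Every $\Psi(w)$ maps the kernel of $\Psi(w^0)$ into its image, since otherwise $\Psi(w^0+\varepsilon w)$ would have a larger rank for small $\varepsilon\ne0$. A non-zero element of this kernel thus gives a combination $cG+\sum c_jA_j$ of rank at most $m+1$ on $P_1\times P_2$. Its rank on the whole space is at most

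$$m+1+2(m+2)r\le4(m+2)q\le12mq.$$

Since $24mq\le n/2$, regularity shows that $c\ne0$ and that the decomposition is unique. $\square$

### 4.2. The part of small rank keeps its direction on a large set

By uniqueness, the $c_{ij}$ and $R=(R_1,\dots,R_m)$ are semi-algebraic functions on $\Gamma$. Let $W(A)$ be the sum of the ranges of the $R_i(A)$, and let $\Pi(A)$ be the orthogonal projector on $W(A)^\perp$. Shrink $\Gamma$ so that all these functions are analytic and

$$k=\dim W(A)\le12m^2q$$

is constant. Since $2k\le n/2$, regularity implies that

$$\Pi A_0\Pi,\dots,\Pi A_m\Pi\ \text{ are linearly independent.}\tag{8}$$

Differentiating $\Pi R_i=0$ along a vector $V$ tangent to $\Gamma$ gives

$$\Pi\,dR_i(V)=-d\Pi(V)\,R_i,\qquad\text{hence}\qquad\Pi\,dR_i(V)\,\Pi=0.\tag{9}$$

Take a non-zero symmetric matrix $Z$ supported on $W(A)^\perp$ and orthogonal to $A_0,\dots,A_m$. Let $V$ and $V'$ have $Z$ in positions $i$ and $j$ respectively, and $0$ elsewhere. Both are tangent to $\Gamma$. Differentiating (5) and using (9), we find $D^2h(V,V')=c_{ji}\|Z\|^2$. The Hessian is symmetric, so $c_{ij}=c_{ji}$ for $i,j\ge1$. Consequently, on $\Gamma$,

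$$\nabla h(A)=\sum_\nu\gamma_\nu(A)\nabla p_\nu(A)+R(A),\tag{10}$$

with analytic coefficients $\gamma_\nu$.

If $k=0$, Theorem 1 is proved. We assume $k\ge1$ and look for a contradiction.

For a fixed $A$, consider the invariant polynomial $\varphi_A=h-\sum\gamma_\nu(A)p_\nu$. Differentiating (10) along a tangent vector $V$ gives

$$\nabla^2\varphi_A(A)V\in dR(V)+\mathcal N(A).\tag{11}$$

Fix $A^0\in\Gamma$. In the rest of the section, $W$, $\Pi$ and $R$ written without argument denote the values at $A^0$. Consider the complex linear space of tuples of symmetric matrices

$$\mathcal T=\{Z:\ \text{there is a matrix }\delta\text{ such that }\Pi Z_i=\delta R_i\text{ for all }i\}.$$

Its elements satisfy $\Pi Z_i\Pi=0$. Consider also the complex tuples $A$ such that the $A_i-A_i^0$ are supported on $W^\perp$, $p(A)=p(A^0)$, and (8) holds. They form a complex manifold, because (8) makes the equations $p(A)=p(A^0)$ independent. Let $\Lambda$ be its connected component containing $A^0$.

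**Lemma 2.** *The $\gamma_\nu$ extend holomorphically to $\Lambda$, and there is a holomorphic function $\rho$ on $\Lambda$ with $\rho(A^0)=1$, such that for all $A\in\Lambda$:*

(i) *$h(A)=0$ and $\nabla\varphi_A(A)=\rho(A)R$;*

(ii) *if $V$ is orthogonal to $\mathcal N(A)$ and to $R$, then $\nabla^2\varphi_A(A)V\in\mathcal T+\mathcal N(A)$.*

*Proof.* For $A\in\Gamma$, let $\mathcal D(A)$ be the space of the real tuples supported on $W(A)^\perp$ and orthogonal to $\mathcal N(A)$. By (10) it is tangent to $\Gamma$. By (8) it has constant dimension, equal to the complex dimension of $\Lambda$.

Let $V\in\mathcal D(A)$, and let $V'$ be orthogonal to $\mathcal N(A)$ and to $R(A)$. Then $V'$ is tangent to $\Gamma$. From (11), the symmetry of the Hessian and (9),

$$\langle dR(V),V'\rangle=\langle dR(V'),V\rangle=0.$$

Thus $dR(V)\in\mathcal N(A)+\mathbb R\,R(A)$. Multiply by $\Pi(A)$ on both sides. By (8) and (9), the component in $\mathcal N(A)$ is zero. So $dR(V)$ is a multiple of $R(A)$.

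Along a curve of $\Gamma$ which starts from $A^0$ and is tangent to $\mathcal D$, the tuple $R(A)$ therefore remains a positive multiple of $R$. The space $W(A)$ and the value $p(A)$ are constant, and the curve stays in $\Lambda$. Composing the flows of a local frame of $\mathcal D$ gives a local immersion into the real part of $\Lambda$. By equality of the dimensions, its image contains a neighbourhood of $A^0$ in this real part. On this neighbourhood, (i) follows from (10), and (ii) from (9) and (11).

On the whole of $\Lambda$, condition (8) shows that the spaces $\mathcal N(A)+\mathbb CR$ and $\mathcal N(A)+\mathcal T$ have constant dimensions. They form holomorphic vector bundles, and so does the orthogonal space of the first one. The conditions $h=0$ and $\nabla h\in\mathcal N+\mathbb CR$ are thus holomorphic identities. They hold on a real neighbourhood of $A^0$, hence on the connected manifold $\Lambda$. This defines $\gamma_\nu$ and $\rho$ on $\Lambda$. Statement (ii) is then also a holomorphic identity, and it extends in the same way. $\square$

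### 4.3. $\Lambda$ contains an inexpensive polynomial family

By (8), the vectors $(w^TA^0_jw)_{0\le j\le m}$, $w\in W^\perp$, span $\mathbb R^{m+1}$. There is therefore a subspace $F\subset W^\perp$ of dimension $m+2$ on which the quadratic forms of $A_0^0,\dots,A_m^0$ are linearly independent.

The real symmetric matrices supported on $F$ form a space of dimension at least $2(m+1)$. In the span of the compressions of the $A_j^0$ to $F$, take the dual basis $D_0,\dots,D_m$. In the orthogonal complement of this span, take $D_0',\dots,D_m'$ supported on $F$, with the same Gram matrix as the $D_j$. The matrices $J_j=D_j+\sqrt{-1}\,D_j'$ satisfy

$$\langle J_j,A_l^0\rangle=\delta_{jl},\qquad\langle J_j,J_l\rangle=0\qquad(0\le j,l\le m).$$

Let $U=(W\oplus F)^\perp$. For a complex tuple $X$ supported on $U$, let $\widetilde A_i$ be obtained from $A_i^0$ by replacing its block on $U\times U$ by $X_i$. Set

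$$A_i(X)=\widetilde A_i+\big(\operatorname{tr}A_i^0-\operatorname{tr}\widetilde A_i\big)J_0+\frac12\sum_{j=1}^m\big(\langle A_i^0,A_j^0\rangle-\langle\widetilde A_i,\widetilde A_j\rangle\big)J_j.$$

Then $p(A(X))=p(A^0)$. Also $\langle J_j,A_l(X)\rangle=\delta_{jl}$, which implies (8). The family is connected, and it passes through $A^0$ when $X$ is the tuple $X^0$ of the original blocks. Hence $A(X)\in\Lambda$ for all $X$. The map $X\mapsto A(X)$ is computed with at most $m^2n^2$ multiplications.

Next, set $V_i^0=R_i-\sum_{j=0}^m\langle R_i,A_j^0\rangle J_j$. The block of $A_l(X)$ on $W\times W$ does not depend on $X$. Thus $V^0$ is orthogonal to $\mathcal N(A(X))$ for all $X$, and $\langle V^0,R\rangle=\|R\|^2>0$. By Lemma 2 (i),

$$h(A(X)+\varepsilon V^0)=\varepsilon\|R\|^2\rho(A(X))+O(\varepsilon^2).$$

It follows that

$$f(X):=\rho(A(X))^e\,u(A(X))=\lim_{\varepsilon\to0}\ (\varepsilon\|R\|^2)^{-e}\,g(A(X)+\varepsilon V^0)$$

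is a polynomial, and $f(X^0)=u(A^0)\ne0$. Proposition 1 and (3) give

$$\kappa(f)\le6\mu+6m^2n^2<\operatorname{br}(q).\tag{12}$$

By Proposition 2, there is a real tuple $X'$, whose matrices have rank at most $6q$, such that $f(X')\neq0$.

### 4.4. A determinant appears

Set $s=12m^2q$, so that $s\ge k$ and $s\ge6mq$. We have $\dim(W\oplus F)\le15m^2q$. The spaces $A_j^0(W\oplus F)$, $0\le j\le m$, and the ranges of the $X_i'$ span a space of dimension at most

$$15(m+1)m^2q+6mq\le36m^3q\le n-2s.$$

Choose a real subspace $U_1$ of dimension $2s$ orthogonal to them. Then $U_1\subset U$. Denote by $\Pi_1$ and $\Pi_W$ the projectors on $U_1$ and $W$. If $Y$ is a complex tuple supported on $U_1$ and $A=A(X'+Y)$, then

$$\Pi_1A_i=A_i\Pi_1=Y_i\qquad(1\le i\le m).\tag{13}$$

Let $\bar A_i=\Pi_WA_i^0\Pi_W$. On the complex matrices $\delta=\Pi_1\delta\,\Pi_W$, define the linear operator

$$\mathcal L_Y(\delta)=\sum_{i=1}^m\big(Y_i\,\delta R_i-\delta R_i\bar A_i\big).$$

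**Lemma 3.** *If $f(X'+Y)\ne0$, then $\mathcal L_Y$ is invertible.*

*Proof.* Let $A=A(X'+Y)$, so that $\rho(A)\ne0$. Take arbitrary matrices $z_i=\Pi_1z_i\Pi_W$ and set $V_i=z_i+z_i^T$. The tuple $V$ is orthogonal to $R$ and, by (13), to $\mathcal N(A)$. By Lemma 2 (ii), $\nabla^2\varphi_A(A)V$ is the sum of some $Z\in\mathcal T$ and of an element of $\mathcal N(A)$.

Differentiate the second identity of (4) for the polynomial $\varphi_A$, at $A$, in the direction $V$. The element of $\mathcal N(A)$ contributes nothing, by (4) applied to the $p_\nu$. We get

$$\rho(A)\sum_i[V_i,R_i]+\sum_i[A_i,Z_i]=0.$$

Since $Z\in\mathcal T$, there is $\delta=\Pi_1\delta\,\Pi_W$ with $\Pi_1Z_i=\delta R_i$ for all $i$. Multiply the last identity by $\Pi_1$ on the left and by $\Pi_W$ on the right. With (13), this gives

$$\mathcal L_Y(\delta)=-\rho(A)\sum_iz_iR_i.$$

The matrix $\sum R_j^2$ is invertible on $W$. Every $\delta'=\Pi_1\delta'\Pi_W$ is therefore of the form $\sum z_iR_i$, with $z_i=\delta'(\sum R_j^2)^{-1}R_i$. Hence $\mathcal L_Y$ is onto. $\square$

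*End of the proof of Theorem 1.* Identify $W$ with $\mathbb R^k$ by an orthonormal basis. For a tuple $Y$ of symmetric matrices of any order $j$, the formula for $\mathcal L_Y$ defines an operator on $j\times k$ matrices. Let $d_j(Y)$ be its determinant. It is unchanged by an orthogonal change of basis, and

$$d_{j+j'}(Y\oplus Y')=d_j(Y)\,d_{j'}(Y').\tag{14}$$

By (4) applied to $\varphi_{A^0}$, we have $\sum[A_i^0,R_i]=0$. Compressing to $W$ gives $\mathcal L_{\bar A}(I)=0$. So $d_k(\bar A)=0$, and $d_s$ has a zero. On the other hand, Lemma 3 gives $d_{2s}(0)\ne0$, hence $d_s(0)\ne0$. Therefore $d_s$ is not constant, and (14) yields

$$\deg d_{2s}\ge2\deg d_s>\deg d_s.$$

Denote by a star the homogeneous part of highest degree of a polynomial. The polynomial $d_{2s}(Y'\oplus0)=d_s(0)d_s(Y')$ has degree less than $\deg d_{2s}$. Thus $d_{2s}^*(Y'\oplus0)=0$ for all $Y'$ of order $s$. A real tuple whose matrices have rank at most $6q$ is supported on a subspace of dimension $s$, so it has this form in some orthonormal basis. Hence $d_{2s}^*$ vanishes at all such tuples.

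Let $f_1(Y)=f(X'+Y)$, a non-zero polynomial. By Lemma 3 and the Nullstellensatz, $d_{2s}$ divides a power of $f_1$. Then $d_{2s}^*$ divides a power of $f_1^*$, so $f_1^*$ also vanishes at all these tuples. Proposition 2 gives $\kappa(f_1^*)\ge\operatorname{br}(q)$.

But $f_1^*(Y)=\lim_{\varepsilon\to0}\varepsilon^{\deg f_1}f_1(Y/\varepsilon)$, so that $\kappa(f_1^*)\le\kappa(f)$. This contradicts (12). Hence $k=0$. $\square$

## 5. The cheap invariant sets

Let $O\subset\mathcal V$ be open and let $S\subset O$, both sets being semi-algebraic and invariant. Let $O_1$ be the set of the points of $O$ near which $S$ has full measure, and $O_0$ the set of those near which $S$ has measure zero. These two sets are open, disjoint, semi-algebraic and invariant. The set

$$\Sigma=O\setminus(O_0\cup O_1)$$

has dimension at most $N-1$, and $S$ differs from $O_1$ by a null set.

**Proposition 3.** *Assume that $S$ is cheap on $O$. Let $h$ be an irreducible equation of a component of dimension $N-1$ of the Zariski closure of $\Sigma$. Then $h$ satisfies the assumptions of Theorem 1.*

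*Proof.* The set $\Sigma$ contains a non-empty semi-algebraic open subset $\Gamma$ of $\{h=0,\nabla h\ne0\}$. The group $SO(n)$ is connected, so it preserves each component. It therefore multiplies $h$ by a continuous real character, which is trivial because the group is compact and connected.

Fix the random inputs $\zeta$. Along each path of the tree, write every result as a quotient of two polynomials in $A$. This takes at most three multiplications per operation, and the denominators do not vanish at the inputs which follow the path. Call $(A,\zeta)$ *critical* when, on the path of $A$, some tested quantity has a numerator which vanishes at $A$ without being the zero polynomial. If $(A,\zeta)$ is not critical, the answer for this $\zeta$ is constant near $A$.

Let $A\in\Gamma$. If the critical $\zeta$ had probability zero, the probability of acceptance would be continuous at $A$, by dominated convergence. This is impossible, since it is at least $2/3$ at some points and at most $1/3$ at other points arbitrarily close to $A$.

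The critical pairs form a semi-algebraic set. By Fubini's theorem, some $\zeta$ is critical for a subset of $\Gamma$ of positive surface measure. The tree is finite, so one non-zero numerator $g$ vanishes on such a subset. By (c), $h$ divides $g$. This numerator is computed with $\mu\le3T$ multiplications, and (2) gives (3). $\square$

We can now prove the main result.

**Theorem 2.** *Let $n\ge120m^3$, and let $S\subset\mathcal V$ be semi-algebraic, invariant and cheap. Then $S$ differs by a null set from $p^{-1}(S')$ for some semi-algebraic set $S'$. Every cheap invariant function coincides almost everywhere with a function of the numbers $\operatorname{tr}A_i$ and $\operatorname{tr}A_iA_j$.*

*Proof.* Let $h$ be as in Proposition 3. On the open piece of $\Gamma$ given by Theorem 1, a non-trivial combination of the $Dp_\nu$ vanishes on each tangent space. The restriction of $p$ to this piece is nowhere a submersion. Its image is therefore a semi-algebraic null set, contained in the zero set of some non-zero polynomial $H$. By (c), $h$ divides $H\circ p$. Multiplying the polynomials obtained for the different components, we get $H\neq0$ such that

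$$\Sigma\subset\{H\circ p=0\}\cup\Sigma',\qquad\Sigma'\text{ semi-algebraic},\quad\dim\Sigma'\le N-2.$$

Let $\mathcal G$ be the group of the rotations of the Euclidean space $\mathcal S$ which fix $I$. The value $p(A)$ is equivalent to the Gram matrix of $A_0,\dots,A_m$. When this matrix is non-singular, the fibre of $p$ through $A$ is an orbit of $\mathcal G$, since $m+1<\dim\mathcal S$. It is a connected manifold.

Almost every such fibre meets $\Sigma$ in a set of codimension at least $2$ in the fibre. The rest of the fibre is connected, so it lies entirely in $O_0$ or entirely in $O_1$. Take for $S'$ the set of the values whose fibre does not meet $O_0$. This proves the first assertion, because $p$ is a submersion almost everywhere.

For a function $s$, apply this to the sets $\{s>c\}$ with $c$ rational, obtaining sets $S_c'$. Almost everywhere, $s(A)=\sup\{c:\ p(A)\in S_c'\}$. $\square$

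Thus a cheap set which is invariant under $SO(n)$ is, up to a null set, invariant under the much larger group $\mathcal G$. Under congruence, even the traces disappear.

**Theorem 3.** *Let $n\ge120m^3$. Let $O\subset\mathcal V$ be open and connected, and let $S\subset O$. Assume that both sets are semi-algebraic and invariant under $A\mapsto(PA_iP^T)_i$ for all invertible $P$. If $S$ is cheap on $O$, then $S$ or $O\setminus S$ is a null set.*

*Proof.* It is enough to prove that $\dim\Sigma\le N-2$, since $O\setminus\Sigma$ is then connected. Otherwise, let $h$ be as in Proposition 3, and let $A$ belong to the open piece given by Theorem 1. Fix $i$ and write

$$\nabla_ih(A)=Z+cI,\qquad Z\in\operatorname{span}(A_1,\dots,A_m).$$

Take a vector $v\ne0$ and a small $t>0$, and set $M=I+tvv^T$, $P=M^{1/2}$. The congruences with positive determinant form a connected group, so the congruence by $P$ multiplies $h$ by a non-zero constant. Hence $\nabla_ih(A)$ is a multiple of $P\,\nabla_ih(PAP)\,P$. The tuple $PAP$ belongs to the same open piece. Therefore

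$$Z+cI=MZ'M+c'M\quad\text{for some }Z'\in\operatorname{span}(A_1,\dots,A_m)\text{ and some }c'.$$

The right-hand side differs from $Z'+c'I$ by a matrix of rank at most $2$. By regularity, $Z'=Z$ and $c'=c$. Thus $Z+cI=MZM+cM$ for all small $t>0$.

The coefficient of $t^2$ gives $v^TZv=0$. As $v$ is arbitrary, $Z=0$, and then $c=0$. This holds for all $i$, which contradicts $\nabla h(A)\ne0$. $\square$

Apply this theorem to the tuple formed by $C$ and the $A_i$ in (D), so that $m$ is the number of variables plus one. A congruence changes neither the feasible set, nor the optimal value, nor the central path, nor the Newton direction. For a fixed $b$, no semi-algebraic question on these objects is cheap if its answer is yes on one non-empty open set of data and no on another. One may also take $O=\{B(y)\text{ is positive definite}\}$ for a given $y$. The conclusion then holds within $O$, that is, when a strictly feasible point is known in advance.

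## 6. Back to the choice of the step

Let $E_1,\dots,E_m$ be scaled search directions at the current point. A rule chooses steps $t_1,\dots,t_m$, and the new scaled matrix is $X=I+\sum t_iE_i$. To certify a decrease of the barrier function, the rule also provides a lower bound $\ell$ of $\det X$. The choice $\ell=0$ is allowed. Let $\bar x$ and $\sigma_x$ be the mean and the standard deviation of the eigenvalues of $X$.

**Theorem 4.** *Let $n\ge120m^3$, and let $t_1,\dots,t_m,\ell$ be cheap invariant functions of $(E_1,\dots,E_m)$. Assume that $X\in K$ and $\det X\ge\ell$ for all inputs. Then, for almost all inputs,*

$$\bar x\ge\sigma_x\sqrt{n-1}\qquad\text{and}\qquad\ell\le\big(\bar x-\sigma_x\sqrt{n-1}\big)\Big(\bar x+\frac{\sigma_x}{\sqrt{n-1}}\Big)^{n-1}.$$

*Proof.* By Theorem 2, for almost every input, the values taken there by the $t_i$ and $\ell$ are also taken almost everywhere on the fibre of $p$ through this input. This fibre is an orbit of $\mathcal G$. Applying an element of $\mathcal G$ to the $E_i$, with the $t_i$ fixed, applies the same element to $X$.

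The conditions $X'\in K$ and $\det X'\ge\ell$ are closed. They therefore hold for every $X'$ in the orbit of $X$, that is, for every symmetric matrix whose eigenvalues have mean $\bar x$ and standard deviation $\sigma_x$. Take $X'$ with one eigenvalue $\bar x-\sigma_x\sqrt{n-1}$ and $n-1$ eigenvalues $\bar x+\sigma_x/\sqrt{n-1}$. $\square$

The first inequality defines the second-order cone on which the bound of [17] certifies that $X\in K$. The right-hand side of the second one is the lower bound of the determinant in [11, Thm. 5]. These bounds were known to be sharp when only two traces are given. Theorem 4 shows that no cheap invariant use of all the entries improves them on a set of positive measure.

Take now $m=1$ and $t\ge0$. Let $\lambda$ be the vector of the eigenvalues of $E$, with mean $\bar\lambda$ and standard deviation $\sigma_\lambda$. The majorant of [11] is

$$\theta_0(t)=t(n\bar\lambda-\|\lambda\|^2)-(n-1)\ln(1+\alpha t)-\ln(1+\beta t),$$

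$$\alpha=\bar\lambda+\frac{\sigma_\lambda}{\sqrt{n-1}},\qquad\beta=\bar\lambda-\sigma_\lambda\sqrt{n-1}.$$

**Corollary 1.** *Let $t\ge0$ and $\ell$ be as in Theorem 4, with $m=1$.*

(i) *For almost all $E$ such that $\ell>0$, the upper bound of $\theta(t)$ certified by the rule satisfies*

$$t(n\bar\lambda-\|\lambda\|^2)-\ln\ell\ \ge\ \theta_0(t)\ \ge\ \inf\theta_0.$$

(ii) *For almost all $E$ in the open set where $\max|\lambda_i|<1$ and $\sigma_\lambda>1/2$, the actual decrease $-\theta(t)$ is at most $8/(\sqrt{n-1}-2)$ times the decrease given by an exact line-search.*

*Proof.* (i) Apply Theorem 4 with $\bar x=1+t\bar\lambda$ and $\sigma_x=t\sigma_\lambda$.

(ii) On this set, $\beta<1-\sqrt{n-1}/2$. The inequality $1+\beta t\ge0$ gives $t\le2/(\sqrt{n-1}-2)$. By convexity of (1), $-\theta(t)\le t\|\lambda\|^2$. On the other hand, $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, so that

$$-\theta(\tau)\ge\tau(1-\tau)\|\lambda\|^2\qquad(0\le\tau\le1/2).\tag{15}$$

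Take $\tau=1/2$. $\square$

The value $\inf\theta_0$ is the one certified by the strategy $S_0$ of [11]. This strategy is therefore optimal among the cheap invariant rules, in the sense of (i). By (ii), all these rules lose a factor of order $\sqrt n$ on an open set of directions.

The exponent $\omega$ cannot be increased in these statements. Let $j$ be the least power of $2$ with $j\ge\log_2n$. Take $t=1/4$ if $\operatorname{tr}E^j\le2^j$, and $t=0$ otherwise. This rule is invariant, is always feasible, and uses $O(\log\log n)$ matrix products. On the set of (ii), we have $\operatorname{tr}E^j\le n\le2^j$, and (15) gives a decrease of at least $3\|\lambda\|^2/16$.

## 7. Limits of the results

The lower bounds concern exact decisions on real inputs. They do not apply to tests which may answer arbitrarily within a tolerance of the threshold. In particular, they do not exclude the Lanczos estimates used in practice [16] or the randomized approximations of [13]. Invariance is also essential, as the Gershgorin test shows. Roots and logarithms are not operations of the model, and algebraic functions enter through their comparison with thresholds.

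The constants make the results asymptotic, and nothing is proved when $m$ is of order $n^{1/3}$ or larger. Finally, Section 6 counts only the work done once the scaled directions are known, as in [11]. The cost of questions asked directly on the data of (D) is the subject of Theorem 3.
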